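# On the Generic Instability of Nesterov's ODE under Nonlinear Non-Conservative Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Nesterov's ODE driven by a smooth vector field that need not be a gradient. In dimension $n\ge 9$, we prove that a generic small perturbation of the gradient of a nonresonant strongly convex quadratic has no bound on its excursions. Solutions that start arbitrarily close to the equilibrium, at a late value of the clock, are captured by cycles of arbitrarily large amplitude. The perturbation may vanish to infinite order at the equilibrium. It follows that the equilibrium of a generic smooth field is unstable in these dimensions. In every dimension $n\ge2$, we also prove that the fields for which all solutions converge form a nowhere dense set.

## I. Introduction

Nesterov's ODE [1], written with a clock $\tau$ as in Ochoa, Abdelgalil and Poveda [2], is

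$$\ddot x+\frac3\tau\,\dot x+G(x)=0,\qquad \dot\tau=\eta, \tag{1}$$

with $x\in\mathbb R^n$, $\tau\ge T_0>0$ and $\eta\in(0,1]$. If $G=\nabla J$ with $J$ strongly convex, the energy $\frac12|\dot x|^2+J(x)$ does not increase. The minimizer is then stable, uniformly in the initial value of the clock, and all solutions converge to it.

In games and on directed networks, $G$ is usually not a gradient. It is shown in [2] that an arbitrarily small skew-symmetric term can destabilize (1) when $G$ is linear and its symmetric part has a repeated eigenvalue. Paek [3] proved that a linear field is unstable if it has an eigenvalue outside $[0,\infty)$, and that all solutions converge if it is diagonalizable with positive spectrum. Simple real eigenvalues stay real under small perturbations. The linear theory therefore suggests that almost every gradient field tolerates a small non-conservative term. The nonlinear case is left open in [2] and [3]. Is there an open class of nonlinear fields on which (1) keeps its guarantees?

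Our first contribution shows that, for $n\ge9$, stability fails on a global scale (Theorem 4.3). Take a quadratic $J$ without low-order resonances, and add to $\nabla J$ a Baire-generic smooth field with small Jacobian. Then *every* neighborhood of the equilibrium contains initial states that, for a late clock, converge to cycles whose amplitudes are dense in $(0,\infty)$. The field is strongly monotone, and it can have the same Taylor series as $\nabla J$. As a consequence, a generic smooth field is unstable, whether or not it is close to a linear one (Corollary 4.4).

Our second contribution holds for every $n\ge2$ and every fixed initial clock: global convergence fails for an open and dense set of fields (Theorem 5.1).

The closest nonlinear results concern Arnold's conjecture on the generic instability of Hamiltonian elliptic equilibria: Douady's smooth examples [4], Fayad's analytic examples [5], and the density results of [6]. Those works perturb in phase space. Here only a function of the position can be changed, and each change acts on all passages through that position, whatever their velocity.

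Several ingredients of the proof have earlier sources. Making a system integrable by a small perturbation before creating a drift is Douady's idea [4]. The family of periodic orbits that we follow comes from the reversible Lyapunov center theorem [7]. Tori and diffusion in reversible systems were studied by Matveev [8] and Sevryuk [9]. Tao [10] used embeddings in a large configuration space to realize prescribed dynamics by a force.

Section II fixes the setting. Section III builds an integrable model along a family of periodic orbits. Section IV proves the instability results, Section V treats global convergence, and Section VI concludes.

## II. Preliminaries

Let $\mathcal X$ be the Fréchet space of smooth fields $G:\mathbb R^n\to\mathbb R^n$ with $G(0)=0$ and

$$\|G\|_k:=\max_{1\le j\le k}\ \sup_x\|D^jG(x)\|<\infty\quad\text{for all }k .$$

The strongly monotone fields form an open subset. Let $\mathcal X_\flat$ be the closed subspace of fields with zero Taylor series at $0$. Let $\mathcal X_c\subset\mathcal X_\flat$ consist of the fields with compact support in $\mathbb R^n\setminus\{0\}$. A property is *generic* if it holds on a countable intersection of open dense sets. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathbb B_\delta$ for the open ball of radius $\delta$ in the space of states $(x,\dot x)$.

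**Definition 2.1.** The equilibrium is *unstable* for (1) if there is $r>0$ such that, for every $\delta>0$, some solution starting in $\mathbb B_\delta\times[T_0,\infty)$ reaches $|x|>r$. □

This is the notion of instability in [2], applied to the noncompact set $\{0\}\times\{0\}\times[T_0,\infty)$.

As $\tau\to\infty$, equation (1) tends to

$$\ddot x+G(x)=0. \tag{2}$$

A periodic solution $\bar x$ of (2) is *hyperbolic* if its Poincaré map has no eigenvalue of modulus one. An *exposed arc* of $\bar x$ is an open time interval on which $\dot{\bar x},\ddot{\bar x}$ are linearly independent and whose positions are visited only once per minimal period.

We use three standard facts [11] about a fixed point of a smooth local diffeomorphism.

- If no eigenvalue has modulus $\lambda\in(0,1)$, the points whose iterates converge at rate $O(\lambda^i)$ form a *strong stable manifold*. It varies continuously under perturbations that keep the fixed point.
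- A hyperbolic fixed point persists under perturbation, together with compact parts of its stable manifold.
- There is a locally invariant $C^1$ *center-stable manifold*, tangent to the spectral subspace of the eigenvalues of modulus at most one.

**Lemma 2.2 (Parametric Transversality).** Let $Q(y,R)\in\mathbb R^m$ depend smoothly on $y$ near a compact set $K\subset\mathbb R^d$ and on small $R$ in each finite-dimensional subspace of $\mathcal X_c$. Suppose that $\partial_RQ(y,0)$ is onto for all $y\in K$. Let $Z$ be a countable union of submanifolds of codimension greater than $d$, and let $Z'$ be a null set. Then there are arbitrarily small $R$ with $Q(y,R)\notin Z$ for all $y\in K$, and $Q(y,R)\notin Z'$ for almost all $y\in K$. □

*Proof.* By compactness, $Q$ is a submersion for $y$ near $K$ and $R$ in a small ball of one finite-dimensional subspace. The preimage of $Z$ has smaller dimension than this ball, so its projection to the ball is null. Fubini's theorem handles $Z'$. ∎

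## III. Nesterov's ODE: Analysis along a Family of Periodic Orbits

**Assumption 3.1.** The matrix $\Lambda$ has eigenvalues $\omega_0^2,\dots,\omega_{n-1}^2$, with $\omega_j>0$. The vector $\bar\nu=(\omega_j/\omega_0)_{j=1}^{n-1}$ satisfies $\kappa\cdot\bar\nu\notin\mathbb Z$ for all $\kappa\in\mathbb Z^{n-1}$ with $0<|\kappa|_1\le4$. □

This holds on an open dense subset of the symmetric positive definite matrices, and it implies that the eigenvalues are simple. When working with (2), we rescale time and change coordinates linearly so that $\Lambda=\operatorname{diag}(1,\bar\nu_1^2,\dots,\bar\nu_{n-1}^2)$ in the basis $e_0,\dots,e_{n-1}$. Put

$$\mathcal U=\{G\in\mathcal X:\ \sup_x\|DG(x)-\Lambda\|<\ell\}.$$

The number $\ell>0$ is small and depends only on $\Lambda$. The constants in all $O(\ell)$ terms depend only on $\Lambda$.

Let $\mathcal S$ be the real vector space of functions $u:\mathbb T\to\mathbb C^n$ with $u(-\theta)=\overline{u(\theta)}$. On functions of $\theta$, a prime denotes $\partial_\theta$.

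**Lemma 3.2 (Periodic Family).** For $G\in\mathcal U$ and $a>0$ there are a real even function $\gamma(a,\cdot)$, functions $E_j(a,\cdot)\in\mathcal S$, and real numbers $\Omega(a),\nu_j(a)$, $1\le j<n$, such that

$$\Omega^2\gamma''+G(\gamma)=0,\quad \gamma_0(a,0)=a,\quad H_{\nu_j}E_j=0,\quad (E_j)_j(a,0)=1,$$

where $H_\lambda=\Omega^2(\partial_\theta+i\lambda)^2+DG(\gamma)$. They depend smoothly on $(a,G)$, and the following hold.

(i) In $C^2(\mathbb T)$, both $\gamma/a$ and $\partial_a\gamma$ equal $e_0\cos\theta+O(\ell)$, and $E_j=e_j+O(\ell)$. Also, $\Omega=1+O(\ell)$ and $\nu=\bar\nu+O(\ell)$.

(ii) The operators
$$L_0(u,s)=H_0u+s\gamma''/a,\qquad L_j(u,s)=H_{\nu_j}u+s\,(\partial_\lambda H)_{\nu_j}E_j,\qquad s\in\mathbb R,$$
are invertible. The first acts on real even $u$ with $u_0(0)=0$, and the second on $u\in\mathcal S$ with $u_j(0)=0$. As maps $L^1\to C^0\times\mathbb R$, their inverses are within $O(\ell)$ of those for $G(x)=\Lambda x$.

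(iii) For real $\lambda$, the operator $H_\lambda$ is invertible on $\mathcal S$ unless $\lambda\equiv0$ or $\lambda\equiv\pm\nu_l \pmod 1$ for some $l$. □

*Proof.* Put $\gamma=ay$. On bounded sets, the map $(y,\Omega)\mapsto\Omega^2y''+G(ay)/a$ is $O(\ell)$-close in $C^1$ to the one for $\Lambda$, uniformly in $a$. For $\Lambda$, Fourier series and Assumption 3.1 show that $L_0$ and $L_j$ are isomorphisms, both from $C^2$ to $C^0$ and from $W^{2,1}$ to $L^1$.

The inverse function theorem gives $(y,\Omega)$, then $(E_j,\nu_j)$, and (ii). The estimate for $\partial_a\gamma=y+a\partial_ay$ follows from
$$a\,\partial_a[G(ay)/a]=DG(ay)y-G(ay)/a=O(\ell).$$

The numbers $e^{\pm2\pi i\nu_l}$ are $2n-2$ distinct Floquet multipliers of $\gamma$, all different from $1$. The solution $\gamma'$ gives the multiplier $1$. The last multiplier is also $1$, because the flow of (2) preserves volume. The Fredholm alternative gives (iii). ∎

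These orbits retrace their own paths, so a positional force does no net work on them. To break this symmetry, we add small oscillations in the modes $1,2,3$. Assume from now until Section V that $n\ge9$.

Use variables $(a,\theta,z)$ with $z\in\mathbb C^3$, and put
$$I_j=|z_j|^2,\qquad \sigma(a,\theta,z)=(a,-\theta,\bar z).$$
A function $X$ is *even* if $X\circ\sigma=X$. A vector field $Y$ is *reversible* if $\sigma_*Y=-Y$. For such a pair, the residual $Y^2X+G(X)$ is even. If it vanishes along an orbit of $Y$, then $X$ maps that orbit to a solution of (2). Consider

$$X=\gamma+\sum_{j=1}^3\operatorname{Re}(z_jE_j)+\sum_{2\le|\alpha|+|\beta|\le N}X_{\alpha\beta}(a,\theta)\,z^\alpha\bar z^\beta, \tag{3}$$

$$Y_0:\qquad \dot a=0,\qquad\dot\theta=\hat\Omega(a,I),\qquad\dot z_j=i\,\hat\Omega(a,I)\,\hat\nu_j(a,I)\,z_j. \tag{4}$$

Here $X_{\alpha\beta}=\overline{X_{\beta\alpha}}\in\mathcal S$, and $\hat\Omega,\hat\nu_j$ are real polynomials in $I$ with constant terms $\Omega,\nu_j$. Thus $X$ is real and even, and $Y_0$ is reversible.

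The terms of degree $0$ and $1$ in the residual vanish. With $m=\alpha-\beta$, the coefficient of $z^\alpha\bar z^\beta$ is an element of $\mathcal S$ determined by lower degrees, plus one new term:

- If $m=0$, the new term is $L_0$ applied to $X_{\alpha\alpha}$ and a nonzero multiple of the coefficient of $I^\alpha$ in $\hat\Omega$. All terms are real in this case.
- If $m=e_j$, it is $L_j$ applied to $X_{\alpha\beta}$ and half the coefficient of $I^\beta$ in $\hat\nu_j$. The case $m=-e_j$ is the complex conjugate.
- If $|m|_1\ge2$, it is $H_{m\cdot\nu}X_{\alpha\beta}$.

Call $\kappa\in\mathbb Z^{n-1}\setminus\{0\}$ a *relation* at $a$ if $\kappa\cdot\nu(a)\in\mathbb Z$. For small $\ell$, every relation has $|\kappa|_1\ge5$. By Lemma 3.2, the coefficient can be made zero unless $|m|_1\ge2$ and $m$ or some $m\pm e_l$ is a relation. In that case we call $m$ *resonant* at $a$.

All terms of degree at most three can therefore be removed for every $a$. This defines the $3\times3$ *twist matrix*
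$$B_{jl}(a)=\frac{\partial\hat\nu_j}{\partial I_l}(a,0).$$

By Lemma 3.2(i) and evenness, $\gamma'/a=-\sin\theta\,(e_0+O(\ell))$. Hence $\gamma_0(a,\cdot)$ decreases strictly on $[0,\pi]$, with nondegenerate extrema at the ends. It has one zero $\vartheta(a)=\pi/2+O(\ell)$ there. Put $c(a)=\gamma(a,\vartheta(a))$.

**Lemma 3.3 (General Position).** Let $G\in\mathcal U$, and let $\mathcal I\subset(0,\infty)$ be a compact interval. After adding an arbitrarily small element of $\mathcal X_c$ to $G$, the following hold on $\mathcal I$.

(i) The curve $c$ is injective and avoids $0$.

(ii) The eight vectors $\gamma',\ \partial_a\gamma,\ \operatorname{Re}E_j,\ \operatorname{Im}E_j$ $(j\le3)$ are independent at $(a,\vartheta(a))$.

(iii) The rank of the set of relations at $a$, plus the number of vanishing minors of $B(a)$ of order one or two, is at most one for all $a$. It is zero for almost all $a$. □

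*Proof.* The perturbations below are cut off outside a neighborhood of the orbit under consideration.

*Step 1 (Moving $c$).* Let $\varphi$ be a smooth bump supported in $[-1,1]$, with positive derivative on $(-1,0)$. For $l\ge1$ and small $h$, put
$$R_{h,l}(x)=\varphi\big((x_0-a)/h\big)\,e_l .$$
Along $\gamma(a,\cdot)$, this field is a nonnegative multiple of $e_l$, and its Jacobian is a nonnegative multiple of $e_le_0^\top$. Both concentrate at $\theta=0$, with masses of order $h^{1/2}$ and $h^{-1/2}$, respectively.

The variation of $\gamma$ is obtained by applying $L_0^{-1}$ to $-R_{h,l}(\gamma)$. The periodic solution of $u''+\bar\nu_l^2u=\delta_0$, where $\delta_0$ is the Dirac mass, satisfies

$$u(\pi/2)=\big(4\bar\nu_l\sin(\pi\bar\nu_l/2)\big)^{-1}\ne0. \tag{5}$$

By Lemma 3.2(ii), these perturbations move $c(a)$ in all directions of the hyperplane $x_0=0$. They do not move $c(\tilde a)$ for $\tilde a<a-h$. By Lemma 2.2, we may assume that $c\ne0$ on $\mathcal I$. The orbits then avoid the origin, so all cutoffs below can be taken to vanish near it.

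*Step 2 (Moving the Linearized Data).* At $(a,\vartheta(a))$, project $\partial_a\gamma,\operatorname{Im}E_1,\operatorname{Im}E_2,\operatorname{Im}E_3$ onto $\operatorname{span}(e_4,\dots,e_{n-1})$, along the span of $\gamma'$ and the three vectors $\operatorname{Re}E_j$. The projections are the columns $0,\dots,3$ of an $(n-4)\times4$ matrix $F(a)$. Property (ii) says that $F$ has rank four. The projected vectors are $O(\ell)$, so varying the projection contributes only $O(\ell)$ to the variations below.

The orbit is a graph $x_j=\psi_j(x_0)$ with $d\psi_j/dx_0=O(\ell)$. It is smooth up to its ends, because a smooth even function is a smooth function of $\theta^2$. Extend $\psi_j$ smoothly and put $y_j=x_j-\psi_j(x_0)$.

A perturbation that vanishes on this orbit leaves $\gamma(a,\cdot)$ fixed. If $A(\theta)$ is its Jacobian there, the variations of $\partial_a\gamma$ and $(E_j,\nu_j)$ are obtained by applying $L_0^{-1}$ to $-A\partial_a\gamma$ and $L_j^{-1}$ to $-AE_j$. The same formulas hold for $h^{1/2}R_{h,l}$ in the limit $h\to0$, since that field tends uniformly to zero. We use these perturbations:

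| Perturbation | $A$, up to $O(\ell)$ | Entry moved when $G=\Lambda x$ |
|---|---|---|
| a multiple of $h^{1/2}R_{h,l}$, $\ l\ge4$, $\ h\to0$ | $\delta_0\,e_le_0^\top$ | $F_{l0}$ |
| $(x_0/a)\,y_j\,e_l$, $\ 1\le j\le3<l$ | $\cos\theta\ e_le_j^\top$ | $F_{lj}$ |
| $y_j\,e_j$, $\ j\ge1$ | $e_je_j^\top$ | $\nu_j$ |

For $G=\Lambda x$, each row moves only the indicated entry of $(F,\nu)$. Up to sign, the three rates are (5),
$$\frac12\left[\frac1{(\bar\nu_j+1)^2-\bar\nu_l^2}-\frac1{(\bar\nu_j-1)^2-\bar\nu_l^2}\right],\qquad\text{and}\qquad\frac1{2\bar\nu_j}.$$
None is zero. For $G\in\mathcal U$, the matrix of variations is thus an invertible diagonal matrix plus $O(\ell)$.

*Step 3 (Moving the Twist).* For $1\le j,l\le3$, the perturbation $y_jy_l^2e_j$ vanishes on the orbit together with its first two derivatives. At this value of $a$, it leaves $F$, $\nu$ and the quadratic terms of (3) unchanged. It adds
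$$\operatorname{Re}z_j\,(\operatorname{Re}z_l)^2e_j+O(\ell|z|^3)$$
to the cubic residual. The coefficient of $z_j|z_l|^2e_j$ in the leading term is $1/4$ if $l\ne j$, and $3/8$ if $l=j$. Up to $O(\ell)$, the perturbation therefore moves only $B_{jl}$, at a nonzero rate. So the derivative of $(F,\nu,B)(a)$ with respect to the perturbation is onto.

*Step 4 (Conclusion).* The matrices $F$ of deficient rank have codimension $n-7\ge2$. Lemma 2.2 gives (ii).

Now $c$ is an immersion. Hence $c(a)\ne c(\tilde a)$ for distinct $a,\tilde a$ closer than a fixed distance, and this survives small perturbations. On the compact set of remaining pairs, apply Step 1 and Lemma 2.2 to $c(a)-c(\tilde a)\in\mathbb R^{n-1}$. This gives (i).

Properties (i) and (ii) together are open. In the variables $(\nu,B)$, two independent relations define a set of codimension two. So do a relation and a minor, and so do two minors, because they are distinct irreducible polynomials. A single condition defines a null set. One more application of Lemma 2.2 gives (iii). ∎

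Resonances cannot in general be removed from the family. We pass each one with a suitable mode switched off.

**Lemma 3.4 (Integrable Model).** Assume the conclusions of Lemma 3.3. Let $N\ge3$ and $a_+\in\operatorname{int}\mathcal I$. There are a smooth $w^*:\mathcal I\to[0,1]^3$ and a pair (3)–(4) with the following properties.

(i) At each $a$, two entries of $w^*$ equal $1$. Near $a_+$, the third is zero. Each set $\{w_j^*>0\}$ has finitely many relative boundary points, all interior to $\mathcal I$. We call them the *switching points* of $j$.

(ii) The principal minors of $B(a)$ of order one and two, with indices in $P(a)=\{j:a\in\operatorname{supp}w_j^*\}$, are nonzero. At switching points, all minors of order two are nonzero.

(iii) The twist matrix of $Y_0$ is $B$. The Taylor polynomial in $z$ of degree $N$ of $Y_0^2X+G(X)$ vanishes on
$$\mathcal Z=\{(a,\theta,z):\ z_j=0\text{ for }j\notin P(a)\}.\qquad\square$$

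*Proof.* Call $P\subset\{1,2,3\}$ *usable* at $a$ if no $m$ supported in $P$ with $|m|_1\le N$ is resonant, and no minor of order one or two of the $P\times P$ submatrix of $B(a)$ vanishes. This condition is open in $a$. The full set is usable for almost every $a$.

Some pair is usable at every $a$. If a minor vanishes, it is the only obstruction, and we omit one of its indices. If there are relations, they are proportional, so their largest entries in absolute value occur at a common index $j_0$. Take a pair $P$ without $j_0$. A resonant $m$ supported in $P$ would give a relation with
$$\sum_{j\notin P}|\kappa_j|\le1,\qquad \sum_{j\in P}|\kappa_j|\ge4.$$
Its largest entries would all lie in $P$, which is a contradiction.

Divide $\mathcal I$ into finitely many closed intervals, each with a pair usable throughout. Choose the dividing points different from $a_+$, at places where the full set is usable. On each interval let $w^*$ be the indicator of its pair, except very near a dividing point where the pair changes. There, first raise the new entry smoothly to $1$, and then lower the old one to $0$. This gives (i) and (ii), and $P(a)$ is always usable.

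Construct (3)–(4) by increasing degree. For degree at most three, or $|m|_1\le1$, solve on all of $\mathcal I$. Any other monomial vanishes on $\mathcal Z$ unless all its indices belong to $P(a)$. These values of $a$ form a compact set on which $m$ is nonresonant. Solve for its coefficient near that set, and extend by a cutoff in $a$. ∎

## IV. Instability under Nonlinear Mappings

Fix $a_-<a_+$ in the interior of a compact interval $\mathcal I'\subset\operatorname{int}\mathcal I$. For small $\rho_0>0$, put

$$M=\mathcal I\times\mathbb T\times\{|z|\le\rho_0\},\qquad M'=\mathcal I'\times\mathbb T\times\{|z|\le\rho_0/2\}.$$

We first make $a$ drift in the model. A mode locked to $\theta$ at an asymmetric phase separates the motion from its time reverse, which allows a steady push. One mode cannot keep a rational frequency for long while staying small, so the modes take turns.

**Lemma 4.1 (Drift).** For every small $\rho>0$ there are reversible fields $Y$, arbitrarily $C^\infty$-close to $Y_0$, with $Y\theta=\hat\Omega$ and $Y=Y_0$ outside $M'$, that have the following property. Some forward orbit of $Y$ starts at $a=a_-$, stays in
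$$\mathcal Z\cap\{a_-\le a\le a_+,\ |z|\le2\rho\},$$
and converges exponentially to a periodic orbit $O\subset\{a=a_+\}$ with $O\cap\sigma O=\varnothing$. □

*Proof.* *Step 1 (Amplitudes).* We seek amplitudes $w_j(a)=\rho\,w_j^*(a)e^{u_j(a)}$ with $u$ small, and evaluate $\hat\nu$ at $I_j=w_j^2$. At $u=0$,

$$\partial\hat\nu_i/\partial u_j=2\rho^2(w_j^*)^2\big(B_{ij}+O(\rho^2)\big). \tag{6}$$

Fix $\rho$ so small that the minors in Lemma 3.4(ii) remain bounded away from zero for $B+O(\rho^2)$.

Partition $\mathcal I$ into short cells $[t_{l-1},t_l]$, with $a_+$ as a node and no switching point as a node. In each cell, at least two entries of $w^*$ exceed $1/2$ throughout. Choose one of them, $j(l)$, with $j(l)\ne j(l-1)$.

Take a large prime $q$. Let $p_l/q$ be a nearest multiple of $1/q$ to the value of $\hat\nu_{j(l)}$ at $a=t_l$, $u=0$. Since $\bar\nu_j\notin\mathbb Z$, the prime $q$ does not divide $p_l$. Define $u$ as follows.

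- Near an interior node $t_l$, solve $\hat\nu_{j(l)}=p_l/q$ and $\hat\nu_{j(l+1)}=p_{l+1}/q$ for $u_{j(l)}$ and $u_{j(l+1)}$. Set the third entry to zero.
- Near a switching point of $j$ in cell $l$, we have $j\ne j(l)$. Require $\hat\nu_{j(l)}=p_l/q$, and require $\hat\nu_j$ to equal a fixed nearest multiple of $1/q$. Solve for the two entries $u_i$ with $i\ne j$, and set $u_j=0$.
- In the rest of cell $l$, interpolate the entries $u_i$ with $i\ne j(l)$ smoothly, keeping them small. Solve $\hat\nu_{j(l)}=p_l/q$ for $u_{j(l)}$.

By (6) and Lemma 3.4(ii), the relevant Jacobians have uniformly bounded inverses. The errors at $u=0$ tend to zero as the mesh tends to zero and $q\to\infty$. The implicit function theorem therefore applies, and its uniqueness statement shows that the pieces join smoothly. We may assume that $|w|<2\rho$.

Mode $j$ now has finitely many *locking intervals*, on each of which $\hat\nu_j$ is a constant $p/q$. They are slight open enlargements of the cells with $j(l)=j$, and small intervals around the switching points of $j$. Their closures can be taken disjoint.

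*Step 2 (Phases).* Choose a smooth $b(a)$, supported in $\mathcal I'$, positive on $[a_-,a_+)$ and equal to $a_+-a$ near $a_+$. For $\varepsilon>0$, define a curve, parametrized by $\theta\in[0,\infty)$, by $a(0)=a_-$ and

$$\frac{da}{d\theta}=\varepsilon b(a),\qquad z_j=w_j(a)e^{i\phi_j},\qquad\frac{d\phi_j}{d\theta}=\hat\nu_j+\varepsilon b(a)d_j(a). \tag{7}$$

In each gap between consecutive locking intervals of $j$, fix a bump of integral one. Let $d_j$ be a combination of these bumps with coefficients in $[0,2\pi)$. Crossing a gap adds its coefficient to $\phi_j$. Choosing the initial phase and then these coefficients in order, we obtain

$$\phi_j\equiv(p\theta+\pi/2)/q\pmod{2\pi} \tag{8}$$

on every locking interval visited. The functions $d_j$ depend on $\varepsilon$ but are bounded in every $C^k$ norm.

Near $a_+$, both nonzero modes are locked and $a-a_+$ decays exponentially. The curve therefore converges exponentially to a closed curve $O$.

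*Step 3 (The Vector Field).* There are smooth functions $v_j$ on $M$, independent of $\varepsilon$, that equal $(\partial_aw_j)e^{i\phi_j}$ along the curve. Where $w_j>0$, take $(\partial_aw_j/w_j)z_j$. Outside the support of $w_j$, take zero.

Near a switching point of $j$ in cell $l$, let $p/q$ be the frequency of mode $j$. Since $q$ is prime, $p=\mu p_l+\mu'q$ for some integers $\mu\ge0$ and $\mu'$. By (8), $e^{i\phi_j}$ is a fixed constant times $e^{i\mu'\theta}(z_{j(l)}/w_{j(l)})^\mu$, which is smooth there. A partition of unity in $a$ combines these definitions.

Let $V$ be the vector field
$$\dot a=b,\qquad\dot\theta=0,\qquad\dot z_j=b\,(v_j+id_jz_j).$$
The curve (7) is an orbit of $Y_0/\hat\Omega+\varepsilon V$. It lies in the compact set $K$, independent of $\varepsilon$, defined by $a_-\le a\le a_+$, $|z_j|=w_j(a)$, and

$$z_{j(l)}^{\,q}\,e^{-ip_l\theta}=i\,w_{j(l)}(a)^q\quad\text{whenever $a$ is in the open enlargement of cell }l.$$

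The map $\sigma$ replaces $i$ by $-i$ on the right side, so $K\cap\sigma K=\varnothing$. Choose a smooth $\chi$, supported in $M'$, equal to $1$ near $K$ and to $0$ near $\sigma K$. Then
$$Y=Y_0+\varepsilon\hat\Omega\,\big(\chi V-\sigma_*(\chi V)\big)$$
is reversible, has (7) as an orbit, and tends to $Y_0$ as $\varepsilon\to0$. ∎

The next lemma converts changes of the model into forces that depend only on position.

**Lemma 4.2 (Realization by a Positional Force).** Let $\rho_0$ be small and $k\ge1$. Let $Y$ be reversible and within distance $1$ of $Y_0$ in $C^{k+2}$, with $Y\theta=\hat\Omega$ and $Y=Y_0$ outside $M'$. Let $g:M\to\mathbb R^n$ be smooth, even, supported in $M'$, and sufficiently small in $C^{k+2}$. Then there are a smooth even $\tilde X$ and $R\in\mathcal X_c$ with

$$Y^2\tilde X+(G+R)(\tilde X)=Y^2X+G(X)-g\quad\text{on }M. \tag{9}$$

Moreover, $\|R\|_k+\|\tilde X-X\|_{C^{k+2}}\to0$ as $\|g\|_{C^{k+2}}\to0$, uniformly in $Y$. For $\theta$ near $\vartheta(a)$, the value $\tilde X(a,\theta,z)$ is taken only at that point and at its image under $\sigma$. □

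*Proof.* *Step 1 (A Window).* By Lemma 3.3(i)–(ii), $X$ is injective on the curve $\{\theta=\vartheta(a),\,z=0\}$, and its derivative has rank eight there. Hence $X$ embeds
$$W=\{(a,\theta,z)\in M:\ |\theta-\vartheta(a)|\le\zeta_0\}$$
for small $\zeta_0,\rho_0$.

If $\gamma(\tilde a,\theta)=c(a)$, the zeroth coordinate gives $\theta=\pm\vartheta(\tilde a)$, and then $\tilde a=a$. By compactness, we can decrease $\rho_0$ and choose $\zeta<\zeta_0$ so that $W'=W\cap\{|\theta-\vartheta|\le\zeta\}$ satisfies

$$\operatorname{dist}\Big(X(W'),\ \{0\}\cup X\big(M\setminus(W\cup\sigma W)\big)\Big)>0. \tag{10}$$

*Step 2 (Moving the Error into the Window).* For $u:M\to\mathbb R^n$, put
$$f[u]=Y^2u+G(X+u)-G(X)+g .$$
The equation $f[u]=0$ is a second-order ODE along the orbits of $Y$. Let $u^0$ solve it on $|\theta|\le3\pi/4$, with $u^0=Yu^0=0$ at $\theta=0$. Let $u^\pi$ solve it on $|\theta-\pi|\le3\pi/4$, with zero data at $\theta=\pi$.

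Both solutions are even, by reversibility and uniqueness. Both vanish outside $M'$, whose complement is invariant. They tend to zero in $C^{k+2}$ with $g$, since the integration time is bounded.

Take an even cutoff $\chi(a,\theta)$ equal to $1$ for $|\theta|\le\vartheta-\zeta$ and to $0$ for $\vartheta+\zeta\le|\theta|\le\pi$. Set
$$u=\chi u^0+(1-\chi)u^\pi,\qquad\tilde X=X+u.$$
Then $f=f[u]$ is even, small in $C^k$, and supported in $M'\cap(W'\cup\sigma W')$.

*Step 3 (Extension).* Since $W$ is contractible, $X|_W$ has a normal frame $\mathsf N$. The map $\Psi(\xi,y)=\tilde X(\xi)+\mathsf N(\xi)y$ is a diffeomorphism onto its image on $W$ times a fixed small ball in $\mathbb R^{n-8}$. Its inverse is uniformly bounded in $C^k$.

Choose a fixed bump $\varphi$ with $\varphi(0)=1$ and sufficiently small support. Define
$$R(\Psi(\xi,y))=-\varphi(y)f(\xi),$$
and $R=0$ elsewhere. By (10), $R\in\mathcal X_c$, and its $C^k$ norm is small.

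The identity $R\circ\tilde X=-f$ holds on $W$ by definition, and on $\sigma W$ by evenness. On the rest of $M$, both sides vanish by (10). This proves (9). The last assertion follows from (10) and the injectivity of $\tilde X|_W$. ∎

**Theorem 4.3.** Let $n\ge9$, and let $\Lambda$ satisfy Assumption 3.1. There is $\ell>0$ such that a generic $G\in\mathcal U$ has the following property.

For all $\delta>0$ and $0<r_1<r_2$, there are a periodic solution $\bar x$ of (2) with $r_1<\max|\bar x|<r_2$ and a number $\tau^*$ such that, for every $\tau_0\ge\tau^*$, some solution of (1) starting in $\mathbb B_\delta\times\{\tau_0\}$ converges to the orbit of $\bar x$.

For every $G_0\in\mathcal U$, the same property is generic in $\mathcal U\cap(G_0+\mathcal X_\flat)$. □

*Proof.* Let $\mathcal O$ be the set of $G\in\mathcal U$ for which (2) has a hyperbolic periodic solution, with amplitude in $(r_1,r_2)$, whose stable manifold meets $\mathbb B_\delta$. This set is open. We show that every $G\in\mathcal U$ can be moved into $\mathcal O$ by an element of $\mathcal X_c$ that is arbitrarily small in a given norm $\|\cdot\|_k$. Intersecting over rational $\delta,r_1,r_2$ and applying Lemma A.2 then proves both assertions.

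*Step 1 (Choice of the Model).* The amplitude $\max_\theta|\gamma(a,\theta)|$ is continuous and ranges over $(0,\infty)$. Choose $a_+$ for which it lies in $(r_1,r_2)$. Choose $a_-<a_+$ whose orbit lies in $\mathbb B_\delta$. These properties survive small perturbations.

Apply Lemma 3.3 on $\mathcal I=[a_-/2,2a_+]$, and Lemma 3.4 with $N=k+2$. Fix $\rho_0$ as in Lemma 4.2. Write
$$Y_0^2X+G(X)=\mathcal T+\mathcal R,$$
where $\mathcal T$ is the Taylor polynomial of degree $N$ in $z$. Both terms are even, and $\mathcal T=0$ on $\mathcal Z$.

*Step 2 (An Exact Drifting Solution).* Let $\chi_1$ be a cutoff supported in $\mathcal I'$ and equal to $1$ on $[a_-,a_+]$. Let $\chi_2$ be a compactly supported cutoff equal to $1$ on $[0,4]$. With $Y$ from Lemma 4.1, put

$$g=\chi_1(a)\,\chi_2(|z|^2/\rho^2)\,\mathcal R+(Y^2-Y_0^2)X .$$

The first term has $C^{k+2}$ norm $O(\rho^{N+1-(k+2)})=O(\rho)$. Once $\rho$ is fixed, the second term can be made arbitrarily small. So Lemma 4.2 applies.

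Along the orbit of Lemma 4.1, and along $O$, the right side of (9) equals $\mathcal T=0$. Their images under $\tilde X$ are therefore exact solutions of (2) for $G+R$. For small $\rho$ and $Y$ close to $Y_0$, the first solution starts in $\mathbb B_\delta$. It converges exponentially to the orbit of the second, a periodic solution $\bar x$ with amplitude in $(r_1,r_2)$.

*Step 3 (Hyperbolicity).* Since $O\cap\sigma O=\varnothing$, the positions of $\bar x$ near $\theta=\vartheta$ are visited once per period. At $\theta=\vartheta$,
$$\gamma'=-a(e_0+O(\ell)),\qquad\Omega^2\gamma''=-\Lambda c+O(\ell|c|),$$
where $c\ne0$ and $c_0=0$. These vectors are independent, and so are the nearby velocity and acceleration of $\bar x$. Thus $\bar x$ has an exposed arc.

Lemma A.1 makes $\bar x$ hyperbolic by a further, arbitrarily small perturbation. The solution of Step 2 lies on a strong stable manifold, which varies continuously. The stable manifold after the perturbation therefore still meets $\mathbb B_\delta$. ∎

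**Corollary 4.4.** For $n\ge9$, the equilibrium of (1) is unstable for a generic $G\in\mathcal X$. In particular, this holds for a generic strongly monotone field. □

*Proof.* On an open dense subset of $\mathcal X$, either $DG(0)$ has an eigenvalue outside $[0,\infty)$ or it satisfies Assumption 3.1. Lemma A.3 covers the first case.

In the second case, fix a field $G_1$ and put $\Lambda=DG_1(0)$. Let $\chi$ be a bump equal to $1$ on the unit ball. For small $r$ and all $G$ in a neighborhood $\mathcal V$ of $G_1$, the field
$$\Lambda x+\chi(x/r)\big(G(x)-\Lambda x\big)$$
belongs to $\mathcal U$ and equals $G$ for $|x|\le r$.

Apply the construction above to this field with $r_1=r$, and stop the solution when it first reaches $|x|=r$. This shows that the fields in $\mathcal V$ for which a solution of (2) goes from $\mathbb B_\delta$ to $|x|>r/2$ are dense. They also form an open set.

Intersect over $\delta=1,\frac12,\frac13,\dots$. On finite time intervals, solutions of (1) tend to solutions of (2) as $\tau(0)\to\infty$. Instability is therefore generic in $\mathcal V$. By the Banach category theorem, it is generic in $\mathcal X$. ∎

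**Remark 4.5.** Take $G_0(x)=\Lambda x$ with $\Lambda$ symmetric. For small $\ell$, the fields in Theorem 4.3 are strongly monotone and have the Taylor series of a quadratic gradient. An input of size $O(\delta)$, acting for one unit of time, can steer (1) from rest to any point of $\mathbb B_\delta$. A single arbitrarily small late disturbance can thus cause an arbitrarily large permanent oscillation.

Hyperbolic orbits and their stable manifolds also persist under small constant damping. For the heavy-ball equation with such a field, the equilibrium is locally exponentially stable for every positive damping. Yet the largest ball in its basin shrinks to zero as the damping tends to zero. □

**Remark 4.6.** The initial clock must be allowed to grow as $\delta\to0$. The substitution $y=\tau^{3/(2\eta)}x$ turns (1) into
$$\ddot y+DG(0)y=O\big(\tau^{-2}|y|+\tau^{-3/(2\eta)}|y|^2\big),$$
whose error coefficients are integrable. If $DG(0)$ has simple positive eigenvalues, then for each fixed $\tau(0)$ all sufficiently small solutions converge. Theorem 4.3 shows that this neighborhood cannot be chosen independently of the clock, as it can for gradients. □

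## V. Failure of Global Convergence in Every Dimension $n\ge2$

**Theorem 5.1.** Let $n\ge2$. For an open dense set of $G\in\mathcal X$ and every $T_0>0$, equation (1) has a solution with $\tau(0)=T_0$ that does not converge to the equilibrium. □

*Proof.* Since $G$ is globally Lipschitz, a solution starting at a late clock extends backward to $\tau=T_0$. Having a hyperbolic periodic solution of (2) is an open condition. By Lemmas A.1–A.3, it therefore suffices to take $DG(0)=\operatorname{diag}(\omega_j^2)$ with $\omega_j>0$, and to create a periodic solution with an exposed arc by a perturbation small in $\|\cdot\|_k$.

*Step 1 (An Approximate Periodic Solution).* After a small linear perturbation, $\omega_1/\omega_0=p/q$ in lowest terms, with $q>k+1$. We may also assume that $m_0\omega_0+m_1\omega_1=\pm\omega_l$ has only the trivial integer solutions with $|m_0|+|m_1|\le k$.

Put $G_s(x)=G(x)+sx_1e_1$ and $x=ay$. For small $s$, the equation $\ddot y+G_s(ay)/a=0$ has a Lindstedt expansion

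$$U(\phi_0,\phi_1)=e_0\cos\phi_0+e_1\cos\phi_1+\sum_{i=1}^{k-1}a^iU_i,\qquad\dot\phi_j=\Omega_j(a,s),$$

whose residual is $O(a^k)$ with all derivatives. Indeed, the equation at order $a^i$ is forced by a cosine polynomial of degree at most $i+1$. Its only resonant terms are $e_0\cos\phi_0$ and $e_1\cos\phi_1$, and corrections to $\Omega_0,\Omega_1$ remove them.

The implicit function theorem gives $s(a)\to0$ with $\Omega_1/\Omega_0=p/q$. Then $U(\Omega_0t,\Omega_1t+\frac\pi{2q})$ has period $T=2\pi q/\Omega_0$. As $a\to0$, it tends to the Lissajous curve
$$e_0\cos\omega_0t+e_1\cos\big(\omega_1t+\tfrac\pi{2q}\big).$$

*Step 2 (An Exposed Arc).* At $t=0$, the velocity of this curve is a nonzero multiple of $e_1$, and its acceleration has a nonzero $e_0$ component. A return to this position requires $\omega_0t=2\pi j$, and either $q\mid j$ or $2q\mid 1+2pj$. The second alternative is impossible. A small interval around $t=0$ is therefore exposed, uniformly for small $a$.

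*Step 3 (Closing).* The exact solution $y$ with the same initial data differs from the approximate one by $O(a^k)$, with all derivatives, over two periods. On the exposed interval, interpolate from $y(t+T)$ to $y(t)$. This gives a $T$-periodic curve whose residual is $O(a^k)$ and is supported in that interval.

Extend the negative of the residual to a field $\tilde R$ supported in a fixed tubular neighborhood of the arc. Then $R(x)=a\tilde R(x/a)$ has $\|R\|_k=O(a)$, and $G_{s(a)}+R$ has the required periodic solution. ∎

## VI. Conclusions and Future Directions

No nonempty open class of smooth fields supports a global convergence theorem for (1) when $n\ge2$, or a uniform stability theorem when $n\ge9$. Near nonresonant quadratic gradients in these higher dimensions, arbitrarily small late errors generically lead to arbitrarily large cycles. Guarantees on open classes thus require a change of the dynamics, such as the restarting in [2].

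The results concern the existence of bad solutions. They do not show that these have positive measure or start with zero velocity, and they do not estimate the escape time. The bound $n\ge9$ comes from embedding an eight-dimensional model and is not claimed to be optimal. Matveev's stability results for reversible systems [8] suggest that Corollary 4.4 fails for $n=2$. The dimensions $3\le n\le8$ are not settled here.

## Appendix A. Auxiliary Lemmas

The first lemma treats the Jacobian of the perturbation as a control, as in [12] for potentials.

**Lemma A.1.** Let $n\ge2$, and let $\bar x$ be a periodic solution of (2) with an exposed arc. There are arbitrarily small $R\in\mathcal X_c$, vanishing on $\bar x$, that make $\bar x$ hyperbolic. □

*Proof.* *Step 1 (A Control System).* Shrink the arc so that it avoids the origin. Let $A(t):\dot{\bar x}(t)^\perp\to\mathbb R^n$ be smooth and compactly supported in the arc. Define $R(\bar x(t)+y)=-A(t)y$ for small $y\perp\dot{\bar x}(t)$, with a fixed cutoff in $y$.

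On the arc, write a solution of the variational equation as $(y+c\dot{\bar x},\,v+c\ddot{\bar x})$, with $y\perp\dot{\bar x}$ and $c$ scalar. Then

$$\dot y=v-\dot c\,\dot{\bar x},\qquad\dot v=(A-DG(\bar x))y-\dot c\,\ddot{\bar x},$$

and the orthogonality makes $\dot c$ a linear function of $(y,v)$. In a moving frame for $y$, this is a linear system on $\mathbb R^{n-1}\times\mathbb R^n$ with matrix

$$\mathcal M=\begin{pmatrix}*&\Pi\\ *+A&*\end{pmatrix}.$$

Here $\Pi$ is onto, and neither $\Pi$ nor the starred blocks depend on $A$.

If $y=0$ on an interval, then $\ddot c\,\dot{\bar x}+2\dot c\,\ddot{\bar x}=0$. Hence $\dot c=0$ and $v=0$. The system is thus observable from $y$.

The monodromy modulo the flow direction is a matrix $P(A)\in SL(2n-1)$, conjugate to the derivative of the Poincaré map. Given a matrix $Z_0$ at the start of the arc, transport it by $\dot Z=[\mathcal M,Z]$. By variation of constants, $Z_0$ is trace-orthogonal to all variations $P^{-1}\delta P$ exactly when the upper right block $Z_{12}$ vanishes throughout the arc.

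*Step 2 (Only Scalars Resist Every Control).* Fix a subinterval and a value of $Z$ at its start. Suppose that $Z_{12}=0$ on it for all small $A$ supported there. By analyticity along the lines $s\mapsto sA$, this holds for all $A$. The block equations give

$$\Pi Z_{22}=Z_{11}\Pi,\qquad\dot Z_{11}=\Pi Z_{21}+\cdots,\qquad\dot Z_{22}=-Z_{21}\Pi+\cdots,$$
$$\dot Z_{21}=AZ_{11}-Z_{22}A+\cdots.$$

The omitted terms do not contain $A$, and those in the first line do not contain $Z_{21}$. Differentiating the first identity twice yields

$$\Pi(AZ_{11}-Z_{22}A)\Pi=\mathcal L_t(Z),$$

where $\mathcal L_t$ is linear and independent of $A$.

Concentrate a bounded $A$ near an interior time $t$, with $A(t)$ prescribed. In the limit, $Z(t)$ takes its value for $A=0$, at which $\mathcal L_t(Z)=0$. Since $\Pi$ is onto and $\Pi Z_{22}=Z_{11}\Pi$, the block $Z_{11}(t)$ commutes with the arbitrary matrix $\Pi A(t)$. So $Z_{11}=\lambda\,\mathrm{Id}$ when $A=0$.

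The continuous function $\lambda$ is an eigenvalue of $Z_0$, so it is constant. Now $Z-\lambda\,\mathrm{Id}$ maps solutions to solutions with $y=0$. By observability, $Z=\lambda\,\mathrm{Id}$.

*Step 3 (Conclusion).* Divide the arc into $(2n-1)^2$ subintervals. The matrices $Z_0$ for which $Z_{12}=0$ on the first $i$ of them form a linear space, which depends only on $A$ on those subintervals. If it contains a nonscalar matrix, Step 2 gives an arbitrarily small control on the next subinterval that lowers its dimension.

We obtain an arbitrarily small $A$ at which $P$ is a submersion to $SL(2n-1)$. The polynomial $\det(P\otimes P-\mathrm{Id})$ is nonzero at $\operatorname{diag}(2,\dots,2,2^{2-2n})$, and hence on a dense subset of this connected group. A real matrix in that subset has no eigenvalue of modulus one. ∎

**Lemma A.2.** Suppose that the stable manifold of a hyperbolic periodic solution $\bar x$ of (2) meets an open set $U$. For every large $\tau_0$, some solution of (1) starting in $U\times\{\tau_0\}$ converges to the orbit of $\bar x$. □

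*Proof.* With $s=1/\tau$, equation (1) is smooth and autonomous near $s=0$, and $\dot s=-\eta s^2$. The Poincaré map at the orbit of $\bar x$, with $s=0$, has the eigenvalues of $\bar x$ and one further eigenvalue $1$.

Its center-stable manifold has coordinates $(y,s)$, and the slice $s=0$ is the local stable manifold of $\bar x$. In an adapted norm, for small $y$ and small $s>0$, the restricted map satisfies
$$|y^+|\le\lambda|y|+Cs,\qquad0<s^+\le\frac s{1+s/C},\qquad\lambda<1 .$$
These orbits stay in the manifold and converge to $(0,0)$.

Some solution of (2) goes from $U$ to such a point $(y_1,0)$ in a finite time $t_1$. Flow (1) backward for time $t_1$ from $(y_1,\,1/(\tau_0+\eta t_1))$. For large $\tau_0$, continuous dependence places the endpoint in $U\times\{\tau_0\}$. ∎

**Lemma A.3.** If $DG(0)$ has an eigenvalue outside $[0,\infty)$, then the equilibrium of (1) is unstable, and some solution does not converge to it. □

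*Proof.* The linearization of (2) has an eigenvalue with positive real part. Split a state as $\xi=(\xi_u,\xi_c)$ along its unstable and center-stable subspaces. In adapted norms, put $Q(\xi)=|\xi_u|^2-|\xi_c|^2$. There are $\lambda,r,\tau^*>0$ such that
$$\tfrac{d}{dt}Q(\xi-\tilde\xi)\ge\lambda\,Q(\xi-\tilde\xi)$$
for any two solutions of (1) in the closed ball of radius $r$ with the same clock $\tau\ge\tau^*$. Taking $\tilde\xi=0$ proves instability.

If all solutions converged, Baire's theorem would give an open set of states, at some fixed clock beyond $\tau^*$, whose solutions remain in this ball. Two distinct points of that set differ only in $\xi_u$. Their difference grows without bound, which is a contradiction. ∎
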